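# Dynamic Networks near Instability: Minimax Risk and the Fractional Matching Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the conditional means of a dynamic Granger causal network can be estimated when the network is stable at every instant but may be close to instability. The model is a Gaussian VAR($p$) without self-loops on a fixed connected undirected graph $G$, and it is not restarted at change points. Its coefficients have total variation at most $C$ and stability margin $\delta$. Let $m=\lfloor p\,\nu^*(G)\rfloor\ge2$, where $\nu^*$ is the fractional matching number. For even $p$, and for odd $p$ under a condition met by all bipartite and all complete graphs, the minimax risk from $T$ observations has exact order
$$\min\Big\{1,\ \Big(\frac{C^2}{\delta^{2m-1}T^2}\Big)^{1/3}+\frac{C}{\delta^{m+1}T}\Big\}.$$
Here $1\le C\le T$, $\delta$ is small, and $T$ and the fixed bound on the coefficients are large enough. If self-loops are allowed, the formula holds with $m=Np$ on every connected graph with $N\ge2$ nodes. A penalized estimator based on recursive dyadic partitioning attains the rate without knowing $G$, $C$ or $\delta$.

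## 1. Introduction

Recordings from many interacting units, such as brain regions or financial institutions, are often summarized by a network that changes over time. Such systems can be highly persistent, and their possible interactions are often limited by a fixed substrate, such as anatomical connectivity. It is natural to ask how these two features affect what can be learned.

Our starting point is the work of Kang, Ganguly and Kolaczyk (2017). They model the data by a time-varying *restricted* VAR($p$), in which no node depends on its own past, and they regard this restriction as entailing no loss of generality. For coefficients of bounded variation, they bound the risks of two partition-based estimators by multiples of $(\Lambda\log^4T/T)^{1/3}$ and $(\Lambda\log^2T/T)^{1/3}$. Here $\Lambda$ is the largest eigenvalue of the normalized Gram matrix of the lagged observations. Since $\Lambda$ is generated by the network itself, these bounds leave open what stability and bounded variation actually guarantee.

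Time-varying autoregressions have a substantial theory when the stability margin is fixed. Dahlhaus and Polonik (2009) treat coefficients of bounded variation. Moulines, Priouret and Roueff (2005) and Giraud, Roueff and Sanchez-Perez (2015) obtain minimax rates for a single series with Hölder coefficients. For constant coefficients, Zheng and Cheng (2021) study restricted vector autoregressions up to the stability boundary.

In the theory of differential equations, it is classical that a system can be unstable although each of its frozen versions is stable. The method of freezing bounds the excess growth rate in dimension $n$ by the power $1/(n+1)$ of the speed of variation (Vinograd, 1983), and examples attaining this power are attributed to Izobov. See Hill and Ilchmann (2011) for related results in discrete time. We use these ideas below. We know of no earlier result that gives the minimax risk as a function of the margin, or that relates it to the underlying graph.

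Our contribution is such a result, with matching upper and lower bounds. It has three elements.

1. We identify the largest order of integration that a graph can support without self-loops. For even $p$ it is $p$ times the fractional matching number.
2. We give a partition-based estimator whose loss, for fixed total variation, is of order $(\Lambda/T^2)^{1/3}+T^{-1}$ or smaller.
3. We show that the order of integration determines the minimax risk. The risk has a second regime, in which small periodic changes of the coefficients drive the network into resonance.

Section 2 introduces the model and the estimator. Section 3 states the results, Section 4 evaluates them on particular graphs, and Section 5 concludes. The proofs are in the appendix.

## 2. Dynamic network models on a fixed graph

### 2.1. Time-varying vector autoregressive models

Let $G$ be a connected simple undirected graph on $\{1,\dots,N\}$, with $N\ge2$. We observe
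$$X_t=\theta_tZ_t+\epsilon_t,\qquad Z_t=(X_{t-1}',\dots,X_{t-p}')',\qquad t=1,\dots,T. \tag{1}$$
The $\epsilon_t$ are independent $N(0,I_N)$, $X_t=0$ for $t\le0$, and the $N\times Np$ matrices $\theta_t$ are deterministic. The recursion continues through every change of the coefficients. In this respect we differ from Kang et al., whose piecewise model treats the blocks between change points as independent.

For $\theta=(\Theta^{(1)},\dots,\Theta^{(p)})$, write
$$\Theta(z)=\sum_{\ell=1}^p\Theta^{(\ell)}z^\ell,\qquad P(z)=\det(I-\Theta(z)).$$
Let $Q_u(z)$ be the principal minor of $I-\Theta(z)$ with node $u$ deleted.

In the *restricted model on $G$*, the entry $\Theta^{(\ell)}(u,v)$ vanishes unless $\{u,v\}$ is an edge. The two directions of an edge have separate coefficients, so the causal network at time $t$ can be any directed subgraph of $G$. The complete graph gives the coefficient structure of Kang et al. In the *unrestricted model on $G$*, the diagonal entries are free as well.

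We say that $\theta$ has *margin* $\delta$ if $P$ has no zero in $|z|<1/(1-\delta)$. Let $\mathcal C(\delta,C)$ be the set of sequences $(\theta_t)$ in the model such that every $\theta_t$ has margin $\delta$ and
$$\max_t\|\theta_t\|\le B,\qquad \sum_{t<T}\|\theta_{t+1}-\theta_t\|\le C .$$
We use the Frobenius norm for coefficients, the operator norm for other matrices, and $|\cdot|$ for Euclidean length. The letters $c$ and $K$ denote positive constants that depend only on $G$, $p$ and $B$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

### 2.2. Loss functions

An estimator $\hat\mu$ of the conditional means $\mu_t=\theta_tZ_t$ may use the whole sample. We consider
$$L_2=\frac1T\sum_t|\hat\mu_t-\mu_t|^2,\qquad L_H=\frac1T\sum_t2\big(1-e^{-|\hat\mu_t-\mu_t|^2/8}\big).$$
The second loss is the average squared Hellinger distance between the estimated and true one-step distributions, and $L_H\le L_2/4$. We prove upper bounds for $L_2$ and lower bounds for $L_H$.

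Kang et al. state their bound for $T^{-1}$ times a squared Hellinger distance between joint densities, which never exceeds $2/T$. Their proof controls the logarithm of the Hellinger affinity. For a fixed Gaussian design this is a multiple of the squared error of the fitted means, so $L_2$ is the appropriate loss for comparison.

### 2.3. Partition-based inference

Our estimator applies recursive dyadic partitioning to a clock that runs faster when the signals are large. For $\eta=2^{-j}$, with integer $j\ge0$, put
$$w_t=\min(1,\eta^2|Z_t|^2),\qquad \sigma_t=\sum_{i<t}w_i .$$

A *candidate* $\varphi$ consists of such an $\eta$, a partition $\mathcal P$ and a step function $f$. The partition is obtained from the intervals $[0,1),\dots,[n-1,n)$, for some $n\ge1$, by finitely many successive bisections. On the successive cells, $f$ takes values $f_1,f_2,\dots$, which are $N\times Np$ matrices with entries in $\eta\mathbb Z$. We set $f_0=0$, and $f=0$ on $[n,\infty)$.

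The fitted means of the candidate are
$$\mu_t^\varphi=\begin{cases}f(\sigma_t)Z_t,&\eta|Z_t|\le1,\\ X_t,&\eta|Z_t|>1.\end{cases}$$
Times of the first kind are called *active*. Let $n(\varphi)$ be the number of inactive times. With $q=N^2p$ and $\|\cdot\|_1$ the entrywise $\ell_1$ norm, define
$$\mathrm{Pen}(\varphi)=j+1+(2q+3)\,\#\mathcal P+\eta^{-1}\sum_{i=1}^{\#\mathcal P}\|f_i-f_{i-1}\|_1 .$$
The estimator is $\hat\mu=\mu^{\hat\varphi}$, where
$$\hat\varphi\in\arg\min_\varphi\Big\{\sum_t|X_t-\mu_t^\varphi|^2+3N\,n(\varphi)+4\,\mathrm{Pen}(\varphi)\Big\}. \tag{2}$$
The penalty combines a count of cells with a term of fused-lasso type, an extension suggested by Kang et al.

## 3. Theoretical properties

We first determine how persistent a network on $G$ can be. We then bound the loss of (2) and show that the resulting risk cannot be improved.

### 3.1. The order of integration of a graph

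A fractional matching assigns nonnegative weights to the edges so that the weights at each vertex sum to at most one. The largest possible total weight is $\nu^*(G)$. Equivalently, $2\nu^*(G)$ is the largest number of vertices covered by vertex-disjoint edges and odd cycles (Scheinerman and Ullman, 1997, Ch. 2). We call a collection attaining this number an *optimal cover*.

**Assumption 1.** Either $p$ is even, or $G$ has an optimal cover with at most one odd cycle.

The second alternative holds for bipartite graphs, graphs with a perfect matching, and graphs with a Hamiltonian cycle. Define
$$m=\begin{cases}\lfloor p\,\nu^*(G)\rfloor&\text{in the restricted model,}\\ Np&\text{in the unrestricted model.}\end{cases}$$

**Theorem 3.1.**

*(i) In either model, if $P$ has no zero in $|z|<1$, then each of its zeros on the unit circle has multiplicity at most $m$.*

*(ii) Under Assumption 1, the restricted model contains a real $\theta^\circ$ such that $P(z)=(1-z^2)^m$ and every $Q_u$ is an even polynomial with $Q_u(1)\ne0$.*

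*(iii) The unrestricted model contains a real $\theta^\circ$ such that $P(z)=(1-z)^m$ and $Q_u(1)\neq0$ for every $u$.*

The diagonal entries of $(I-\Theta(z))^{-1}$ are $Q_u/P$. In parts (ii) and (iii) they all have a pole of order $m$ at $z=1$. In these cases, $m$ is therefore the largest order of integration of a non-explosive network on $G$.

### 3.2. Finite sample control of the loss

The next result needs no assumption on stability or on the graph.

**Theorem 3.2.** *Let $(\theta_t)$ be any sequence in (1), and let $C_\theta=1+\|\theta_1\|+\sum_{t<T}\|\theta_{t+1}-\theta_t\|$. There is a random variable $\xi\ge0$ with $\mathbb Ee^\xi\le3$ such that the estimator (2) satisfies*
$$T L_2\le K\inf_{0<\eta\le1}\Big\{\frac{C_\theta}{\eta}+\sum_t\min(1,\eta^2|Z_t|^2)\Big\}+16\,\xi ,$$
*where $K$ depends only on $N$ and $p$.*

If $\Lambda$ is the largest eigenvalue of $T^{-1}\sum_tZ_tZ_t'$, then $\sum_t|Z_t|^2\le Np\Lambda T$. Optimizing over $\eta$ gives
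$$L_2\le K\Big\{\Big(\frac{C_\theta^2\Lambda}{T^2}\Big)^{1/3}+\frac{C_\theta+\xi}{T}\Big\}. \tag{3}$$
Compared with the bounds of Kang et al., the exponent of $T$ is doubled and the logarithms are removed. Theorem 3.2 is stronger than (3) when a few time points carry most of the energy, and the next result needs this extra strength.

### 3.3. Risk analysis

Write
$$\chi=\frac{C}{\delta^{m+1}T},\qquad\text{so that}\qquad \delta\chi^{2/3}=\Big(\frac{C^2}{\delta^{2m-1}T^2}\Big)^{1/3}.$$

**Theorem 3.3.** *Consider the restricted model under Assumption 1, or the unrestricted model, and suppose that $m\ge2$. There are positive constants $B_0,\delta_0,T_0$, depending only on $G$ and $p$, with the following property. For $B\ge B_0$, $0<\delta\le\delta_0$, $T\ge T_0$ and $1\le C\le T$, and for both $L=L_2$ and $L=L_H$,*
$$\inf_{\hat\mu}\ \sup_{\mathcal C(\delta,C)}\mathbb E L\ \asymp\ \min\{1,\ \delta\chi^{2/3}+\chi\}. \tag{4}$$
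*The estimator (2) attains the upper bound, which does not require Assumption 1. The lower bound remains true if the class is further restricted by $\max_t\mathbb E|Z_t|^2\le K\delta^{-2m-5}$, for a suitable $K$.*

For fixed $C$, Theorem 3.3 describes three regimes.

| Margin | Order of the minimax risk |
|---|---|
| $T^{-1/(m+4)}\le\delta\le\delta_0$ | $\delta^{-(2m-1)/3}\,T^{-2/3}$ |
| $T^{-1/(m+1)}\le\delta\le T^{-1/(m+4)}$ | $\delta^{-(m+1)}\,T^{-1}$ |
| $\delta\le T^{-1/(m+1)}$ | $1$ |

The first line is (3) with $\Lambda$ replaced by $\delta^{1-2m}$, the order of the largest stationary variance. The second line comes from resonance. Changes of size $\delta^m$, made at intervals of order $1/\delta$, make the signals grow, and the budget $C$ can sustain this for a fraction of order $\chi$ of the sample. During that time, tiny additional changes move the conditional mean by as much as the noise does. Uniformly consistent estimation is possible exactly when $\chi\to0$.

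When Assumption 1 fails, the lower bound still holds with $m$ replaced by $p\nu(G)$, provided this is at least two. Here $\nu$ is the ordinary matching number. To see this, apply the theorem to a spanning tree containing a maximum matching.

## 4. Illustration: the effect of topology

The following restricted models satisfy Assumption 1 for every $p$.

| Graph | $m$ |
|---|---|
| Star | $p$ |
| Complete bipartite graph with smaller side $a$ | $pa$ |
| Path | $p\lfloor N/2\rfloor$ |
| Cycle or complete graph | $\lfloor Np/2\rfloor$ |

**Self-loops change the rate.** On a star with $p\ge2$, the critical margin is $T^{-1/(p+1)}$ without self-loops and $T^{-1/(Np+1)}$ with them. For six nodes and seven lags, the dimensions of the MEG analysis of Kang et al., the complete graph gives $T^{-1/22}$ and $T^{-1/43}$. These are worst-case statements and do not assess that particular data set.

**Ordinary matchings do not suffice.** On a triangle with $p=2$, take
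$$\Theta(z)=\begin{pmatrix}0&-z&z+z^2\\ z^2&0&0\\ 3z-2z^2&-z+z^2&0\end{pmatrix}.$$
Then $P(z)=(1-z^2)^3$ and $Q_1=1$. The order is $3=p\nu^*$, whereas $p\nu=2$.

**Theorem 3.1(ii) needs some assumption.** Let $p=1$, and join a central vertex by single edges to a leaf, a triangle and a pentagon. Then $\nu^*=5$. The coefficient of $z^3$ in $P$ is minus the sum of the two oriented products around the triangle. This sum is also a factor of the coefficient of $z^{10}$. Hence $P\ne(1-z^2)^5$.

## 5. Conclusion

Under Assumption 1, the order of the minimax risk depends on the graph only through its fractional matching number, and (4) gives the limit to which the risk bounds of Kang et al. can be improved for model (1). The exact exponent for odd $p$ on general graphs remains open, as does the case of directed substrates. Our constants, including $B_0$, depend on the graph, so the results do not cover a growing number of nodes. We have not studied the efficient computation of (2).

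## 6. Appendix

In the restricted model put $s=2$ and $d=2p\nu^*(G)$. In the unrestricted model put $s=1$ and $d=Np$. Thus $m=\lfloor d/s\rfloor$. We write $y=z^s$, and $\mathcal Q_k$ for the set of real polynomials of degree at most $k$ with constant term one.

### 6.1. Proof of Theorem 3.1

*Part 1: the bound on multiplicities.*

In the restricted model, each nonzero term in the expansion of a principal minor of $I-\Theta(z)$ corresponds to vertex-disjoint directed cycles in $G$. Suppose they cover $k$ vertices. Giving weight $1/2$ to each traversal of an edge produces a fractional matching of value $k/2$. Hence every principal minor has degree at most $d$. This is also clear in the unrestricted model, where it proves (i).

Write $P(z)=\prod_{i=1}^d(1-\lambda_iz)$, allowing $\lambda_i=0$. In the restricted model, $\sum_i\lambda_i=\operatorname{tr}\Theta^{(1)}=0$. We use the following observation.

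> (∗) If $d$ points of the closed unit disc sum to zero, at most $m=\lfloor d/2\rfloor$ of them have real part greater than $m/(m+1)$.

Indeed, otherwise the real part of the sum would exceed $m-(d-m-1)\ge0$. Applying (∗) to the points $\lambda_iz$, for a zero $z$ on the unit circle, proves (i).

*Part 2: the construction.*

We build $\theta^\circ$ from small graphs. At each stage we keep the freedom to perturb the determinant, as in the nilpotent-Jacobian method of Drew et al. (2000).

Say that a graph $H$ *carries order $k$* if the model on $H$ contains a smooth family of coefficients, indexed by $\vartheta$ near $0\in\mathbb R^k$, such that:

- (a) all principal minors of $I-\Theta(z)$ are polynomials in $y$;
- (b) $P=\sum_{j<k}\vartheta_j(1-y)^j+(1-y)^kU(y;\vartheta)$, where $U$ is a polynomial in $y$ and $U(1;0)\ne0$;
- (c) at $\vartheta=0$, we have $Q_u(1)\ne0$ for every vertex $u$.

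A single vertex with zero coefficients carries order zero. We will use the fact that multiplication of two monic polynomials is a local diffeomorphism at any coprime pair. Its Jacobian is the resultant, up to sign.

**Lemma 6.1.** *Let disjoint graphs $H_1,H_2$ carry orders $k_1\ge1$ and $k_2$, where $k_2\ge1$ or $H_2$ is a single vertex. The graph obtained by joining them with any one edge carries order $k=k_1+k_2$.*

*Proof.* Let the edge be $\{u_1,u_2\}$, and give its two directions the polynomials $z$ and $\omega z$. With superscripts referring to the two graphs,
$$P=P^{(1)}P^{(2)}-\omega z^2Q^{(1)}_{u_1}Q^{(2)}_{u_2}. \tag{5}$$
Every principal minor has the same form, with the second term absent if $u_1$ or $u_2$ is deleted. This gives (a).

Let $c_i=U^{(i)}(1;0)$, and let $f_i(x)=x^{k_i}+\sum_{j<k_i}f_{ij}x^j$ be real monic polynomials. For small $h$, substitute
$$1-y=hx,\qquad \vartheta^{(i)}_j=c_ih^{k_i-j}f_{ij},\qquad \omega=\frac{c_1c_2h^k\omega_0}{Q^{(1)}_{u_1}(1)\,Q^{(2)}_{u_2}(1)},$$
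with the denominator evaluated at $\vartheta^{(1)}=0$, $\vartheta^{(2)}=0$. The coefficients of $P/(c_1c_2h^k)$, as a polynomial in $x$, extend smoothly to $h=0$. At $h=0$ this polynomial is $f_1f_2-\omega_0$.

Take $\omega_0=1$ if $k_1$ and $k_2$ are both even, and $\omega_0=-1$ otherwise. Then $x^k+\omega_0$ has simple roots, and it has one real root for each odd $k_i$. It therefore factors as $f_1f_2$, with $f_1,f_2$ real, coprime and of the required degrees.

By the implicit function theorem, for small $h\ne0$ we can move $(f_1,f_2)$ by $O(h)$ so that the coefficients of $1,x,\dots,x^{k-1}$ vanish. These $k$ coefficients are local coordinates for $(f_1,f_2)$, and the coefficient of $x^k$ is close to one. This gives (b).

For $v\in H_1$, the analogue of (5) gives
$$Q_v(1)=h^{k_2}\big\{c_2f_2(0)\,Q^{(1)}_v(1)+O(h)\big\}+O(h^k).$$
This is nonzero for small $h$, because $f_2(0)$ is bounded away from zero and $k>k_2$. The same argument applies to $v\in H_2$ when $k_2\ge1$. When $H_2$ is a single vertex, the $O(h^k)$ term is absent for that vertex. This gives (c). ∎

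For weights $c=(c_e)$ on the edges of a cycle, let $M_k(c)$ be the sum of $\prod_{e\in M}c_e$ over all matchings $M$ with $k$ edges.

**Lemma 6.2.** *On a cycle of length $L=2n+1$ there are real weights with $\prod_ec_e=-1$ and $M_1(c)=\dots=M_n(c)=0$, at which $(M_1,\dots,M_n)$ is a submersion on the hypersurface $\prod_ec_e=-1$.*

*Proof.* Start with $c_L=0$, so that the cycle becomes a path. Gauss's contiguous relation for the hypergeometric function (Wall, 1948, §89) is
$${}_2F_1(a,b;g;x)={}_2F_1(a,b+1;g+1;x)-\frac{a(g-b)}{g(g+1)}\,x\;{}_2F_1(a+1,b+1;g+2;x).$$
For $0\le j\le n$, put
$$f_{2j}={}_2F_1(j-n,j;2j+1;x),\qquad f_{2j+1}={}_2F_1(j-n,j+1;2j+2;x).$$
Both lie in $\mathcal Q_{n-j}$, and $f_0=f_{2n}=f_{2n+1}=1$. The relation, together with symmetry in $a$ and $b$, gives
$$f_i=f_{i+1}-c_{i+1}xf_{i+2},\qquad 0\le i<2n, \tag{6}$$
with the nonzero weights
$$c_{2j+1}=\frac{(j-n)(j+1)}{(2j+1)(2j+2)},\qquad c_{2j+2}=\frac{(j+1)(j+n+2)}{(2j+2)(2j+3)},\qquad 0\le j<n.$$
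Now (6) is the recurrence for matching polynomials of paths. Hence $f_0=\sum_k(-x)^kM_k(c)$, and $M_1=\dots=M_n=0$.

Next perturb $f_0$ within $\mathcal Q_n$, keeping $f_1$ fixed. Solve (6) successively for $c_{i+1}$ and $f_{i+2}$, subject to $f_{i+2}(0)=1$. This is a smooth operation because the weights are nonzero. It preserves the degree bounds, so again $f_{2n}=f_{2n+1}=1$. Thus $(M_1,\dots,M_n)$ has a smooth local right inverse and is a submersion.

We may therefore make $c_L$ small and nonzero while keeping all $M_k$ zero, all weights nonzero, and the submersion property. Since $L$ is odd, a real rescaling makes the product $-1$. By homogeneity, the radial direction is in the kernel of the derivative. It is also transversal to the hypersurface, so the restriction to the hypersurface is a submersion. ∎

**Lemma 6.3.** *In the restricted model, an edge carries order $p$, and for $p\ge2$ a cycle of odd length $L$ carries order $\lfloor Lp/2\rfloor$. In the unrestricted model, a single vertex carries order $p$.*

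*Proof.* The first $k$ Taylor coefficients at $y=1$ are affine coordinates on $\mathcal Q_k$. To obtain (b), it is thus enough to realize $P=F(y)$, smoothly in $F\in\mathcal Q_k$ near $(1-y)^k$. For a vertex with a self-loop this is immediate, as are (a) and (c).

For an edge, $Q_u=1$ and $P=1-z^2a(z)b(z)$, where $a,b$ are arbitrary polynomials of degree at most $p-1$. The polynomial $\{1-(1-z^2)^p\}/z^2$ has degree $2p-2$ and simple roots. When $p$ is even, these include $\pm\sqrt2$. For every $p$ it therefore splits into coprime real factors of degree $p-1$, and nearby polynomials split smoothly.

For the cycle, we perturb a high-gain limit in which the leading part of the determinant vanishes identically. This device is familiar in pole placement (Rosenthal et al., 1995). Write $L=2n+1$ and $k=\lfloor Lp/2\rfloor$. Give edge $e$ the forward and backward polynomials
$$Rz\,a_e(z)\quad\text{and}\quad Rc_ez\,a_e(-z),\qquad a_e(z)=\prod_{i=1}^{p-1}(1-r_{ei}z),\qquad\prod_ec_e=-1 .$$
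With $A=\prod_ea_e$, the determinant is
$$P(z)=\sum_{M}\prod_{e\in M}\big\{-R^2c_ez^2a_e(z)a_e(-z)\big\}-R^Lz^L\{A(z)-A(-z)\},$$
where $M$ ranges over matchings. This is an even polynomial of degree at most $2k$. The proper principal minors contain only matching terms and are even too, so (a) holds.

Let $F_j$ and $A_j$ denote the coefficients of $F$ and $A$. In the equation $P(z)=F(z^2)$, divide the coefficient of $z^{2j}$ by $R^{2j}$ if $j\le n$, and by $R^L$ otherwise. This gives
$$(-1)^jM_j(c)+O(R^{-1})=R^{-2j}F_j\quad(1\le j\le n),$$
$$-2A_{2j-L}+O(R^{-1})=R^{-L}F_j\quad(n<j\le k).$$
All terms are polynomials in $c$, $r$, $F$ and $R^{-1}$.

Take $c$ from Lemma 6.2. Take the $L(p-1)$ numbers $r_{ei}$ distinct, real, symmetric about zero as a set, and different from $\pm1$. Then $A$ is even, so the equations hold at $R^{-1}=0$.

Since the $r_{ei}$ are distinct, $A_1,\dots,A_{L(p-1)}$ are local coordinates for $r$. The system therefore has full rank in $(c,r)$. By the implicit function theorem, for large $R$ it has a solution that is smooth in $F$ near $(1-y)^k$ and tends to the chosen point as $R\to\infty$.

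Finally, deleting a vertex $u$ leaves a path with a unique perfect matching $M_u$. Hence
$$R^{-2n}Q_u(1)\longrightarrow\prod_{e\in M_u}\{-c_ea_e(1)a_e(-1)\}\ne0,$$
which gives (c) for large $R$. ∎

We can now prove (ii). Split the vertices of $G$ into the pieces of an optimal cover and the uncovered single vertices. If $p$ is odd, use a cover with at most one odd cycle. If $p=1$, replace that cycle by disjoint edges and one single vertex.

By Lemma 6.3, the orders of the pieces sum to $\lfloor p\nu^*(G)\rfloor$. Begin with a piece of positive order and attach adjacent pieces one at a time by Lemma 6.1. It follows that $G$ carries order $m$. At $\vartheta=0$, the determinant belongs to $\mathcal Q_m$ by Part 1 and is divisible by $(1-y)^m$. It therefore equals $(1-y)^m$.

For (iii), use the $N$ single vertices as pieces, each of order $p$. ∎

### 6.2. Proof of Theorem 3.2

*Part 1: comparison with an arbitrary candidate.*

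This part is a martingale version of the coding argument of Li and Barron (2000) and Kolaczyk and Nowak (2005).

A partition with $k$ cells is an ordered binary forest with at most $2k-1$ nodes. It is determined by listing in preorder which nodes are split, so there are at most $4^k$ such partitions. Since $\sum_{i\in\mathbb Z}e^{-|i|}<3$,
$$\sum_\varphi e^{-\mathrm{Pen}(\varphi)}\le\sum_{j\ge0}e^{-j-1}\sum_{k\ge1}\big(4\cdot3^qe^{-2q-3}\big)^k\le1 .$$
In particular, only finitely many candidates have penalty below any given level, so the minimum in (2) is attained.

For a fixed candidate, let $D_t=\mu^\varphi_t-\mu_t$ and define
$$\mathcal L=\sum_t|D_t|^2,\qquad\mathcal A=\sum_{t\text{ active}}|D_t|^2,\qquad \mathcal S=\sum_t\big(|X_t-\mu_t^\varphi|^2-|\epsilon_t|^2\big)+3Nn(\varphi).$$
Consider
$$E_1=\exp\{(\mathcal L/2-\mathcal S)/4\},\qquad E_2=\exp\{(\mathcal S-3\mathcal A/2-3Nn(\varphi))/4\}.$$

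Whether $t$ is active is determined by the past, and so is $D_t$ at active times. An active time contributes the factor $\exp(\pm\epsilon_t'D_t/2-|D_t|^2/8)$, which has conditional mean one. An inactive time contributes a factor at most one to $E_2$. To $E_1$ it contributes $\exp(3|\epsilon_t|^2/8-3N/4)$, which has mean $2^Ne^{-3N/4}<1$. Thus $\mathbb EE_1\le1$ and $\mathbb EE_2\le1$.

Define $e^\xi=1+\sum_\varphi e^{-\mathrm{Pen}(\varphi)}\{E_1(\varphi)+E_2(\varphi)\}$, so that $\mathbb Ee^\xi\le3$. Simultaneously for all $\varphi$,
$$\begin{aligned}\tfrac12\mathcal L(\hat\varphi)&\le\mathcal S(\hat\varphi)+4\mathrm{Pen}(\hat\varphi)+4\xi\\&\le\mathcal S(\varphi)+4\mathrm{Pen}(\varphi)+4\xi\\&\le\tfrac32\mathcal A(\varphi)+3Nn(\varphi)+8\mathrm{Pen}(\varphi)+8\xi .\end{aligned}\tag{7}$$

*Part 2: choice of the candidate.*

We use the adaptive bisection of Birman and Solomyak (1967); see also Chatterjee and Goswami (2021). Fix $\eta=2^{-j}$ and put $n=1+\lfloor\sum_tw_t\rfloor$. For a dyadic interval $I$, let
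$$V(I)=\eta^{-1}\sum_{t<T:\ \sigma_t,\sigma_{t+1}\in I}\|\theta_{t+1}-\theta_t\| .$$
Starting from the $n$ unit intervals, bisect $I$ whenever $|I|V(I)^2>1$. At depth $i$ there are at most $2^{-i/2}C_\theta/\eta$ bisections. Hence $\#\mathcal P\le n+4C_\theta/\eta$.

On a cell containing some $\sigma_t$, let $f$ be the entrywise rounding of $\theta_t$ at the last such time. On any other cell, repeat the preceding value.

Within a cell $I$, the weights $w_t$ of all times except the last sum to at most $|I|$. At an active time in $I$,
$$|D_t|^2\le\big\{q/2+2V(I)^2\,\mathbf 1(t\text{ is not the last time in }I)\big\}w_t .$$
Therefore $\mathcal A(\varphi)\le qn/2+2\#\mathcal P$. Also $n(\varphi)\le n$ and $\mathrm{Pen}(\varphi)\le K(\#\mathcal P+C_\theta/\eta)$.

Substitution in (7) proves the bound for dyadic $\eta$. Allowing all $\eta\in(0,1]$ changes only the constant. ∎

### 6.3. Proof of Theorem 3.3

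*Part 1: the upper bound.*

Taking $\eta=1$ in Theorem 3.2 gives $\mathbb EL_2\le K$. We may therefore suppose that $\chi\le1$, and we take $\delta_0\le1/2$.

Let $\theta$ have margin $\delta$ and norm at most $B$, and let $\mathbf A$ be its companion matrix. Put $r=(1-\delta)^{-1/2}$ and $\mathbf R_\theta(z)=(I-z\mathbf A)^{-1}$. On $|z|=r$ we have $|\lambda_iz|^2\le1-\delta$. Cramer's rule, together with (∗) in the restricted model, gives
$$\|\mathbf R_\theta(z)\|\le K|P(z)|^{-1}\le K\max_i|1-\lambda_iz|^{-m}.$$
Each $|1-\lambda_iz|$ is at least $\delta/2$, and the mean of $|1-\lambda_iz|^{-2}$ over the circle is at most $1/\delta$. Hence
$$\max_{|z|=r}\|\mathbf R_\theta(z)\|\le K\delta^{-m},\qquad \operatorname*{mean}_{|z|=r}\|\mathbf R_\theta(z)\|^2\le K\delta^{1-2m}.$$

Define
$$|x|_\theta^2=\sum_{k\ge0}r^{2k}|\mathbf A^kx|^2=\operatorname*{mean}_{|z|=r}|\mathbf R_\theta(z)x|^2 .$$
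For any second such coefficient matrix $\tilde\theta$,
$$|x|^2_\theta\le K\delta^{1-2m}|x|^2,\qquad|\mathbf Ax|_\theta^2=(1-\delta)(|x|_\theta^2-|x|^2),$$
$$|x|_{\tilde\theta}\le(1+K\delta^{-m}\|\tilde\theta-\theta\|)\,|x|_\theta .$$
The last inequality follows from $\mathbf R_{\tilde\theta}=\mathbf R_\theta+z\mathbf R_{\tilde\theta}(\tilde{\mathbf A}-\mathbf A)\mathbf R_\theta$.

Put $U_t=\mathbb E|Z_t|^2_{\theta_t}$ and $v_t=\mathbb E|Z_t|^2$, with $\theta_{T+1}=\theta_T$. Then $U_1=0$ and
$$U_{t+1}\le e^{a_t}\{(1-\delta)(U_t-v_t)+\delta U_*\}, \tag{8}$$
where $U_*=K\delta^{-2m}$ and $a_t=K\delta^{-m}\|\theta_{t+1}-\theta_t\|$. Note that $\sum_ta_t\le K\chi\delta T$.

Call $t$ *excited* if $U_t>2U_*$. By (8), the sequence $\bar U_t=\max(U_t,U_*)$ satisfies
$$\bar U_{t+1}\le e^{a_t}\{(1-\delta)\bar U_t+\delta U_*\}\le\bar U_t\exp\{a_t-\tfrac\delta2\mathbf 1(t\text{ excited})\}.$$
Since $\bar U_{T+1}\ge\bar U_1$, at most $K\chi T$ times are excited.

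Inequality (8) also gives $U_{t+1}+U_*\le e^{a_t}\{(1+\delta)(U_t+U_*)-v_t/2\}$. Taking logarithms and summing yields
$$\sum_t\frac{v_t}{2(U_t+U_*)}\le\delta T+\sum_ta_t\le K\delta T.$$
The sum of $v_t$ over unexcited times is therefore at most $K\delta^{1-2m}T$. Consequently
$$\mathbb E\sum_t\min(1,\eta^2|Z_t|^2)\le K(\eta^2\delta^{1-2m}+\chi)T .$$
Theorem 3.2 with $\eta^3=C\delta^{2m-1}/T$ gives $\mathbb EL_2\le K(\delta\chi^{2/3}+\chi)$.

*Part 2: a family with one varying gain.*

Take $\theta^\circ$ from Theorem 3.1 and put $B_0=2\|\theta^\circ\|$. Write its minor at node 1 as
$$Q(y)=\sum_{j=0}^mq_j(1-y)^j,\qquad q_0\ne0 .$$
Let $\alpha=\pi/m$ and fix $\gamma>\cos\alpha$. For small $b>0$ and $k\in[0,1]$, put
$$\rho=1-\gamma b,\qquad\kappa=b^mk/q_0,\qquad g=1/(1+\kappa).$$
Define $\theta(k)$ by multiplying the lag-$\ell$ coefficients of $\theta^\circ$ by $\rho^{\ell/s}$, and then multiplying the first row by $g$. This matrix belongs to the model. For small $b$,
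$$\|\theta(k)\|\le B_0,\qquad\|\theta(k)-\theta(\tilde k)\|\le Kb^m|k-\tilde k|.$$

The determinant associated with $\theta(k)$ is $g\{(1-\rho y)^m+\kappa Q(\rho y)\}$. Write its zeros as $\rho y=1-bx$. Then $x^m+kQ(1-bx)/q_0=0$. These roots $x$ are uniformly bounded, so $x^m=-k(1+O(b))$ and $\operatorname{Re}x\le\cos\alpha+O(b)$. Every zero thus has $|y|\ge1+cb$.

We set $b=K_0\delta$, with $K_0$ large enough that all $\theta(k)$ have margin $\delta$. Two fixed values of $\gamma$ are used below, and $\delta_0$ is chosen last.

Let *step* $n$ consist of the times $s(n-1)<t\le sn$. Given a deterministic sequence $k_n\in[0,1]$, use $\theta_t=\theta(k_n)$ during step $n$. Put $Y_t=X_t(1)$, and let $W_t$ be the first coordinate of $\theta(0)Z_t$. Then
$$Y_t=g_tW_t+\epsilon_t(1)=W_t+\zeta_t,\qquad\zeta_t=-\kappa_tY_t+(1+\kappa_t)\epsilon_t(1).$$

We now reduce the network to a scalar recursion. Let $z$ act as the lag operator on sequences that vanish for $t\le0$. By Cramer's rule,
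$$(1-\rho y)^mY=Q(\rho y)\zeta+\psi,$$
where $\psi$ is a moving average of the noises at the other nodes, with bounded length and coefficients. Since $Q$ and $(1-y)^m$ are coprime, Bézout's identity gives $\psi=Q(\rho y)\psi^{(1)}+(1-\rho y)^m\psi^{(2)}$ for two moving averages of the same kind.

Define $V$ by $(1-\rho y)^mV=\zeta+\psi^{(1)}$. Then $Y=Q(\rho y)V+\psi^{(2)}$ and
$$\{(1-\rho y)^mV\}_t+\kappa_t\{Q(\rho y)V\}_t=(1+\kappa_t)\epsilon_t(1)+\psi^{(1)}_t-\kappa_t\psi^{(2)}_t. \tag{9}$$

Fix a residue class of $t$ modulo $s$, and index it by the step $n$. All estimates below hold for each class. Let $e_n$ be the right side of (9) divided by $\rho(1+\kappa_tq_m)$. These variables are finitely dependent, and $\epsilon(1)$ is independent of the moving averages. Hence, for any deterministic weights $\beta_n$,
$$\operatorname{Var}\Big(\sum_n\beta_ne_n\Big)\asymp\sum_n\beta_n^2. \tag{10}$$

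Let $S_n\in\mathbb R^m$ have coordinates $b^{-j}\{(1-\rho y)^jV\}_t$, for $0\le j<m$. Let $J$ be the $m\times m$ matrix with ones on its superdiagonal, and let $\mathbf e_i$ be the coordinate vectors. Equation (9) becomes
$$S_n=F(k_n)\big(S_{n-1}+b^{1-m}e_n\mathbf e_m\big),\qquad F(k)=\rho\{I-b(J-k\,\mathbf e_m\mathbf c')\}^{-1}, \tag{11}$$
where
$$\mathbf c=\frac{(q_0,q_1b,\dots,q_{m-1}b^{m-1})'}{q_0(1+\kappa q_m)}=\mathbf e_1+O(b).$$
With $A(k)=J-k\,\mathbf e_m\mathbf e_1'$, we have, uniformly in $k$ and $\tilde k$,
$$F(k)=I+b\{A(k)-\gamma I\}+O(b^2),\qquad\|F(k)-F(\tilde k)\|\le Kb|k-\tilde k|. \tag{12}$$

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector. We have
$$Y_t=q_0\mathbf c'S_n+\rho q_me_n+\psi_t^{(2)},\qquad W_t=(1+\kappa_t)\{Y_t-\epsilon_t(1)\}.$$
It follows that, for small $b$ and any $\Sigma\ge b^{1/2-m}$,
$$\|S_n\|_2\le K\Sigma\ \text{ and }\ \|\mathbf e_1'S_n\|_2\ge c\Sigma\quad\Longrightarrow\quad\|W_t\|_2\asymp\Sigma. \tag{13}$$

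Both lower bounds use the following form of Assouad's argument.

**Lemma 6.4.** *Let $I_1,\dots,I_M$ be disjoint sets of times. For $\omega\in\{0,1\}^M$, suppose that the gain is $g_t^{\omega_j}$ on $I_j$ and does not depend on $\omega$ elsewhere. Put $D_j=\sum_{t\in I_j}(g_t^1-g_t^0)^2W_t^2$. If $c_1\le\mathbb E_\omega D_j\le c_2$ for all $j$ and $\omega$, with $c_1>0$, then every estimator satisfies $\max_\omega\mathbb E_\omega L_H\ge c_3M/T$. Here $c_3>0$ depends only on $c_1$ and $c_2$.*

*Proof.* Fix $j$ and the other coordinates of $\omega$, and let $\mathbb P_0,\mathbb P_1$ be the two resulting laws. The $W_t$ are centered Gaussian variables, so $\mathbb E_0D_j^2\le3(\mathbb E_0D_j)^2$. The Paley–Zygmund inequality gives $\mathbb P_0(D_j\ge c_1/2)\ge1/12$.

Under $\mathbb P_0$, the log likelihood ratio is
$$\sum_{t\in I_j}(g^1_t-g^0_t)W_t\epsilon_t(1)-D_j/2 .$$
Its mean absolute value is at most $c_4=\sqrt{c_2}+c_2/2$. By Markov's inequality, it is below $-24c_4$ with probability at most $1/24$. Therefore
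$$\int\min(1,D_j)\min(d\mathbb P_0,d\mathbb P_1)\ge\min(1,c_1/2)\,e^{-24c_4}/24 .$$

For any data, $\hat\mu_t(1)$ is at distance at least $|(g^1_t-g^0_t)W_t|/2$ from one of the two possible means. The contributions of $I_j$ to $TL_H$ under the two hypotheses thus sum to at least an absolute constant times $\min(1,D_j)$. Averaging over $\omega$ and summing over $j$ completes the proof. ∎

In Parts 3 and 4 we assume $\chi\le1$.

*Part 3: the term $\delta\chi^{2/3}$.*

Take $\gamma=2$. For a large constant $K_1$, put
$$\ell=\lceil K_1b^{-1}\chi^{-2/3}\rceil,\qquad h=(b\ell)^{-1/2}\le K_1^{-1/2}.$$
Divide the steps into blocks of length $\ell$. Set $k_n=h\omega_j$ on the $j$th complete block after the first, and $k_n=0$ elsewhere.

Since $T\delta\chi^{2/3}\ge T^{1/3}$, the number of perturbed blocks is of order $T\delta\chi^{2/3}$ for $T\ge T_0$. If $K_1$ is large enough, the total variation is at most
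$$Kb^mhT/\ell\le KK_1^{-3/2}b^{m+1}\chi T\le C .$$

Since $\|A(k)\|\le1$, (12) gives $\|F(k)\|\le1-b/2$. By (10) and (11), $\|S_n\|_2\le Kb^{1/2-m}$.

A product of $i\le1/b$ consecutive matrices $F(k_n)$ differs from $\exp\{ib(J-2I)\}$ by $O(h+b)$. The $(1,m)$ entry of this exponential is $e^{-2ib}(ib)^{m-1}/(m-1)!$, which is bounded below for $1/2\le ib\le1$. For large $K_1$ and small $b$, (10) therefore gives $\|\mathbf e_1'S_n\|_2\ge cb^{1/2-m}$ after the first block.

By (13),
$$\mathbb E_\omega D_j\asymp\ell\,(b^mh)^2\,b^{1-2m}=1 .$$
Lemma 6.4 yields the lower bound $c\,\delta\chi^{2/3}$.

*Part 4: the term $\chi$.*

We first show that switching between $k=1$ and $k=0$ can overcome the damping. This is an instance of parametric resonance.

**Lemma 6.5.** *For $m\ge2$ there are $\tau_0,\tau_1>0$ and $\gamma>\cos\alpha$ such that*
$$\mathbf M=e^{\tau_0(J-\gamma I)}e^{\tau_1(A(1)-\gamma I)}$$
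*has one simple real eigenvalue of modulus greater than one, and all its other eigenvalues have modulus less than one.*

*Proof.* The matrix $A(1)$ is orthogonal, and its eigenvalues are the $m$th roots of $-1$. The invariant plane for $e^{\pm i\alpha}$ has the orthonormal basis
$$\sqrt{2/m}\,(\cos j\alpha)_{j=0}^{m-1},\qquad\sqrt{2/m}\,(\sin j\alpha)_{j=0}^{m-1}.$$
Put $H=A(1)-(\cos\alpha)I$ and $E=\mathbf e_m\mathbf e_1'$. Their compressions to this plane are, respectively,
$$\begin{pmatrix}0&\sin\alpha\\-\sin\alpha&0\end{pmatrix}\qquad\text{and}\qquad\frac2m\begin{pmatrix}-\cos\alpha&0\\ \sin\alpha&0\end{pmatrix}.$$

For small $h$, let $\tau_0=h$, $\tau_1=\pi/\sin\alpha-h+h/m$ and $\mathbf M(h)=e^{\tau_0(H+E)}e^{\tau_1H}$. The matrix $\mathbf M(0)$ equals $-I$ on the plane and is a strict contraction on its orthogonal complement. The derivative at $h=0$ is $(E+H/m)\mathbf M(0)$. Its compression to the plane is
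$$-\frac1m\begin{pmatrix}-2\cos\alpha&\sin\alpha\\ \sin\alpha&0\end{pmatrix}.$$

A semisimple eigenvalue splits, to first order, according to the eigenvalues of the compressed derivative (Kato, 1995, Ch. II, §2.3). The two eigenvalues near $-1$ are thus
$$-\{1+h(\pm1-\cos\alpha)/m+o(h)\}.$$
For small $h>0$, exactly one eigenvalue of $\mathbf M(h)$ lies outside the unit circle, and the others lie inside. That eigenvalue is simple and real. Finally, take $\gamma$ slightly larger than $\cos\alpha$. ∎

Use this $\gamma$. A *period* consists of $L_1=\lfloor\tau_1/b\rfloor$ steps with $k=1$, followed by $L_0=\lfloor\tau_0/b\rfloor$ steps with $k=0$. Put $L=L_0+L_1$.

By (12), $\mathbf M_b=F(0)^{L_0}F(1)^{L_1}$ tends to $\mathbf M$ as $b\to0$. Let $\lambda_b$ be its dominant eigenvalue, and let $\mathbf v\mathbf w'$ be the dominant spectral projection of $\mathbf M$. The spectral gap is uniform for small $b$. Hence $\lambda_b^{-j}\mathbf M_b^j$ is uniformly bounded, and it tends to $\mathbf v\mathbf w'$ as $b\to0$ and $j\to\infty$.

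Put $a=|\lambda_b|^{1/L}$, so that $a-1\asymp b$. For the periodic sequence, the products $\Phi(n,i)=F(k_n)\cdots F(k_{i+1})$ satisfy
$$\|\Phi(n,i)\|\le Ka^{n-i}. \tag{14}$$
Let $n_0$ be the least multiple of $L$ with $a^{n_0}\ge b^{-3/2}$. Then $a^{n_0}\asymp b^{-3/2}$ and $n_0\asymp b^{-1}\log(1/b)$.

*Steps with a large response.* The analytic functions $x\mapsto\mathbf e_1'e^{xA(1)}\mathbf v$ and $x\mapsto\mathbf w'e^{xJ}\mathbf e_m$ are not identically zero, because their derivatives of orders $0,\dots,m-1$ at zero list the coordinates of $\mathbf v$ and $\mathbf w$. Choose nondegenerate closed intervals $\mathcal I_1\subset(0,\tau_1)$ and $\mathcal I_0\subset(0,\tau_0)$ on which they respectively do not vanish.

Let $\mathcal N$ be the set of steps $n=jL+n'$ in $(n_0,2n_0]$ with $n'b\in\mathcal I_1$. Then $\#\mathcal N\asymp n_0$. For $n\in\mathcal N$ and $ib\in\mathcal I_0$, we have $\Phi(n,L-i)=F(1)^{n'}\mathbf M_b^{j-1}F(0)^{i}$. Since $j\ge n_0/L\to\infty$, for small $b$ this gives
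$$|\mathbf e_1'\Phi(n,L-i)\mathbf e_m|\ge ca^n. \tag{15}$$

*The perturbations.* At each $n\in\mathcal N$, replace $k_n=1$ by
$$k_n=1-h_n\omega_n,\qquad h_n=b^{-1/2}a^{-n},\qquad\omega_n\in\{0,1\}.$$
Here $h_n\le b$ and $\sum_{n\in\mathcal N}h_n\le b/(a-1)\le K$. Expand the perturbed products $\Phi^\omega$ over subsets of the perturbed steps. By (12) and (14),
$$\|\Phi^\omega(n,i)-\Phi(n,i)\|\le Ka^{n-i}\Big\{\prod_{j\in\mathcal N}(1+Kbh_j)-1\Big\}\le Kb\,a^{n-i}.$$
Thus (14) and (15) hold for every $\omega$, with adjusted constants.

*Repetition.* A *round* consists of these $2n_0$ steps, followed by $K_2n_0$ steps with $k=1$. Since $A(1)$ is normal and $\gamma>\cos\alpha$, (12) gives $\|F(1)\|\le1-cb$. Choose the integer constant $K_2$ so that $\|F(1)\|^{K_2n_0}\le b^4$.

Index steps from the start of the current round. By (10), (11) and (14),
$$\|S_n\|_2\le Ka^n\big(\|S_0\|_2+b^{1/2-m}\big),\qquad n\le2n_0 .$$
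Since $a^{2n_0}\le Kb^{-3}$, the norm at the end of the round is at most $Kb\|S_0\|_2+Kb^{1/2-m}$. By induction, every round starts with $\|S_0\|_2\le Kb^{1/2-m}$.

For $n\in\mathcal N$, inequality (15) holds for at least $c/b$ values of $i$. Hence (10) gives $\|\mathbf e_1'S_n\|_2\ge cb^{1/2-m}a^n$. By (13), $\|W_t\|_2\asymp b^{1/2-m}a^n$ during step $n$. Take each such step, in each round, as one block of Lemma 6.4, with its own binary parameter. Then
$$\mathbb E_\omega D_j\asymp(b^mh_n)^2\,b^{1-2m}a^{2n}=1 .$$

Run as many complete rounds as fit into $c_0\chi T$ time points, and keep $k=1$ afterwards. One round has length of order $n_0$ and uses total variation at most
$$Kb^m\Big(n_0b+\sum_{n\in\mathcal N}h_n\Big)\le Kb^{m+1}n_0 .$$
The total variation is therefore at most $Kc_0b^{m+1}\chi T\le C$, for a small constant $c_0$.

Since $\chi T\ge\delta^{-3}$ is much larger than $n_0$ for small $\delta$, the number of blocks is of order $\chi T$. Lemma 6.4 yields the lower bound $c\chi$.

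*Part 5: completion.*

Parts 3 and 4 prove the lower bound when $\chi\le1$. If $\chi>1$, put
$$\tilde\delta=\min\{\delta_0,(C/T)^{1/(m+1)}\},\qquad\tilde C=\tilde\delta^{\,m+1}T .$$
Then $\tilde\delta\ge\delta$, and $1\le\tilde C\le C$ provided $T\ge\delta_0^{-m-1}$. The class $\mathcal C(\tilde\delta,\tilde C)$ is contained in $\mathcal C(\delta,C)$, and its value of $\chi$ is one. The minimax risk is thus bounded below by a constant.

It remains to check the variance restriction. In both constructions, $\max_t\|Y_t\|_2\le Kb^{-m-5/2}$, and hence $\max_t\|\zeta_t\|_2\le Kb^{-5/2}$. The process $X$ is obtained from $(\zeta,\epsilon(2),\dots,\epsilon(N))$ by a bounded polynomial filter followed by $(1-\rho y)^{-m}$. The absolute coefficients of the latter sum to $(\gamma b)^{-m}$. Therefore
$$\max_t\mathbb E|Z_t|^2\le Kb^{-2m-5}\le K\delta^{-2m-5}.$$
This completes the proof. ∎
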